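\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\OO}{\mathsf{O}}
\newcommand{\OR}{\mathsf{R}}
\newcommand{\OV}{\mathsf{V}}
\newcommand{\ON}{\mathsf{N}}
\newcommand{\OD}{\mathsf{D}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\gw}{gw}
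\DeclareMathOperator{\sign}{sign}

\title{Largest Search Spaces for Implicit Networks \\ via Gaussian Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  An implicit neural network is trained over a set of weight matrices for
  which its fixed point is guaranteed to exist and be unique. The condition
  $\mu_\infty(A)<1$ on the $\ell_\infty$ matrix measure was proposed as a
  larger polytopic search space of this kind. We ask how large a search
  space can be, and we measure size by the probability of containing a
  matrix with independent centered Gaussian entries.

  We answer this question for three classes of search spaces, for every
  number $n$ of neurons and every variance.
  (i) Among all convex search spaces, the Euclidean condition $\mu_2(A)<1$
  is exactly the largest, and it is the only maximizer.
  (ii) Among search spaces described by $s$ linear inequalities, with any
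  number of auxiliary variables, we find the largest size up to a constant
  factor per weight. At variance $1/n$ and for $(10n)^3\le s\le e^n$, it is
  $(\log s/n)^{n^2/4}e^{O(n^2)}$.
  (iii) Among search spaces that constrain each neuron separately,
  $\mu_\infty(A)<1$ is the largest in the same sense. At variance $1/n$ its
  size is $n^{-n^2/2}e^{O(n^2)}$, roughly the square of what a polytope of
  comparable complexity achieves.
  The proof of (ii) rests on a sharp dimension-free bound: a polytope of
  positive semidefinite matrices of trace at most one that has an extended
  formulation with $s$ inequalities has Gaussian width $O(\sqrt{\log s})$.
\end{abstract}

\section{Introduction}

In an implicit neural network, the hidden state is the solution of an
equation $x=\Phi(Ax+Bu)$~\citep{BKK19,EGTAT21}. For a general weight matrix
$A$, this equation may have no solution or several. Training is therefore
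restricted to a \emph{search space}, that is, a set of matrices for all of
which the equation is well posed. Convex search spaces are preferred because
one can project onto them. Polytopic ones are convenient because they involve
only linear constraints. The simplest ones constrain the incoming weights of
each neuron separately.

Jafarpour, Davydov, Proskurnikov and Bullo~\citep{JDPB21} introduced the
NEMON model, whose search space is defined by $\mu_\infty(A)<1$. It has all
three properties, and they point out that it is larger than the ball
$\|A\|_\infty<1$ used in~\citep{EGTAT21}. The monotone operator network (MON)
of~\citep{WK20} uses the Euclidean counterpart $\mu_2(A)<1$, which is a linear
matrix inequality. These enlargements suggest an extremal question:
\emph{what is the largest search space, and how much of it is lost by
requiring linear or neuron-wise constraints?}

Inclusion cannot settle this question, since neither of the NEMON and MON
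sets contains the other. Volume cannot settle it either, since both sets have
infinite volume. We use the probability that the search space contains a
Gaussian random initialization, and we leave the variance arbitrary. The main
difficulty is that the set of all well-posed matrices is not convex, so a
competing search space need not come from any norm or Lyapunov function.

\subsection*{Related works}

\paragraph*{Well-posedness conditions.}
Sufficient conditions have been derived from Perron--Frobenius
theory~\citep{EGTAT21}, monotone operators~\citep{WK20,RWM20}, and
non-Euclidean contraction theory~\citep{JDPB21}. More recently,
\citep{GPKB26} gives sharp matrix inequalities for contractivity of neural
networks, and \citep{OM26} shows that orthant-monotonic norms certify
matrices that no absolute norm certifies. Cones of invertible matrices
defined by a Lyapunov inequality, and their maximality under inclusion, are
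studied in~\citep{CL97}. We are not aware of an earlier upper bound on the
size of an arbitrary convex, polytopic, or neuron-wise search space.

\paragraph*{Linear descriptions of semidefinite constraints.}
Diagonal dominance is a standard linear substitute for positive
semidefiniteness~\citep{AM19}. Auxiliary variables can shorten a linear
description exponentially, as they do for approximations of the Euclidean
ball~\citep{BTN01}. For the set of positive semidefinite matrices with unit
trace, Fawzi~\citep{Faw21} proves that a constant-factor approximation needs
$\exp(c\sqrt n)$ inequalities, and that an outer approximation of comparable
Gaussian width needs $\exp(cn^{1/3})$. Song and Parrilo~\citep{SP21} extend
these bounds to small semidefinite blocks. They also study the width of inner
approximations, which is the quantity we need, for descriptions without
auxiliary variables. Recent works~\citep{KL26,BI26} obtain exponential or
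nearly exponential lower bounds for extended formulations by arguments that
also apply to semidefinite programs. Our width bound is false for
semidefinite programs.

\paragraph*{Sources of the techniques.}
Our use of sections through a barycenter follows Spingarn~\citep{Spi93} and
Milman and Pajor~\citep{MP00}. We analyze linear descriptions through the
factorization of Yannakakis~\citep{Yan91} and test the factorization against
a signed density, as in~\citep{CLRS16,KMR17}. Repeatedly splitting a function
into a regular part and a remainder is an idea from communication
complexity~\citep{RM99,GLMWZ16}. We implement it with Wang's Harnack
inequality~\citep{Wan97} and combine it with Krivine's rounding
scheme~\citep{Kri79}.

\subsection*{Contributions}

First, we prove that the MON set is the unique largest convex search space,
for every $n$ and every variance (Theorem~\ref{thm:convex}). As a by-product,
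we identify the convex cone of invertible matrices with the largest solid
angle. Second, we determine the largest size of a search space with $s$ linear
inequalities, up to a constant factor per weight, for $s$ from polynomial to
exponential in $n$ (Theorem~\ref{thm:polytopic}). For this purpose we show
that auxiliary variables do not help a polytope of positive semidefinite
matrices to have large Gaussian width (Theorem~\ref{thm:width}). Third, we
prove that the NEMON set is optimal, up to a constant factor per weight, among
all neuron-wise search spaces, convex or not (Theorem~\ref{thm:neuronwise}).
Finally, we compare the existing models with these limits. The proofs are in
Appendices~\ref{app:density} and~\ref{app:proofs}.

\section{Review material}\label{sec:review}

\paragraph*{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm
of a matrix or tensor, and $\|\cdot\|_2$ for the spectral norm. The space
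$\Sn$ of symmetric matrices has the Frobenius inner product and dimension
$d=n(n+1)/2$. We set $\sym A=(A+A^\top)/2$, and $[\eta]$ is the diagonal
matrix with diagonal $\eta$. The letters $c$ and $C$ denote positive universal
constants that may change from line to line.

\paragraph*{Matrix measures.}
A norm on $\real^n$ defines the matrix measure
$\mu(A)=\lim_{h\to0^+}(\|I_n+hA\|-1)/h$. This function is convex and
positively homogeneous, and it bounds the real parts of the eigenvalues of $A$
from above. For the $\ell_\infty$ and $\ell_2$ norms,
\[
  \mu_\infty(A)=\max_i\Big(a_{ii}+\sum_{j\ne i}|a_{ij}|\Big),
  \qquad \mu_2(A)=\lambda_{\max}(\sym A).
\]

\paragraph*{Well-posed matrices.}
We call $A\in\real^{n\times n}$ \emph{well posed} if the ReLU equation
$x=(Ax+b)_+$ has exactly one solution for every $b\in\real^n$. This equation
is a linear complementarity problem with matrix $I_n-A$. Hence $A$ is well
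posed if and only if all principal minors of $I_n-A$ are
positive~\citep{STW58}. Our upper bounds use only the consequence
\begin{equation}\label{eq:det}
  A \text{ is well posed}\quad\implies\quad\det(I_n-A)>0 .
\end{equation}
Our constructions use only matrices with $\mu_\infty(A)<1$ or $\mu_2(A)<1$.
For these, the fixed point exists and is unique for all weakly increasing,
non-expansive activation functions~\citep{JDPB21,WK20,RWM20}. So our results
are unchanged if well-posedness is required for all such activations.

\paragraph*{Search spaces.}
A \emph{search space} is a Lebesgue measurable set $\mcQ$ of well-posed
matrices. It is \emph{neuron-wise} if it is a product
$\mcQ_1\times\dots\times\mcQ_n$, where $\mcQ_i\subset\real^n$ is the set of
allowed $i$th rows. A set of matrices has \emph{complexity at most $s$} if it
equals
\begin{equation}\label{eq:lift}
  \{A \mid \text{there is } z \text{ with } (A,z)\in\mathcal{L}
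  \text{ and } \ell_1(A,z)\ge0,\dots,\ell_s(A,z)\ge0\},
\end{equation}
where $z$ has any finite dimension, $\mathcal L$ is an affine subspace, and
the functions $\ell_j$ are affine. We call such sets \emph{polytopic} even
when they are unbounded. For example, for $\gamma<1$ the NEMON training set
$\{A\mid\mu_\infty(A)\le\gamma\}$ is neuron-wise and has complexity at most
$2n^2$. The same holds for each diagonally weighted version of it.

\paragraph*{Gaussian size.}
Throughout, $G\in\real^{n\times n}$ has independent standard normal entries.
The matrix $H=\sym G$ is then a standard Gaussian vector of $\Sn$. For
$\sigma>0$, the \emph{size} and the \emph{radius} of $\mcQ$ are
\[
  p_\sigma(\mcQ)=\PP(\sigma G\in\mcQ),\qquad
  \rad_\sigma(\mcQ)=p_\sigma(\mcQ)^{1/n^2}.
\]
The radius is the size per weight, in analogy with the volume radius of a
convex body. Our estimates depend on $n$ and $\sigma$ through
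\[
  \rho=\frac1{\sigma n}+\frac1{\sqrt n}.
\]
The \emph{Gaussian width} of a nonempty compact set $\mcP\subset\Sn$ is
$\gw(\mcP)=\EE\max_{X\in\mcP}\langle H,X\rangle$.

\section{Convex sets of invertible matrices}\label{sec:geometry}

By~\eqref{eq:det}, a convex search space $\mcQ$ gives a convex set $I_n-\mcQ$
of invertible matrices. This section contains three geometric results about
such sets. The first says that, after a rotation, the set is no more probable
than its section by the symmetric matrices. No constant factor is lost.

\begin{theorem}[Reduction to a positive definite section]\label{thm:section}
  Let $\mcK\subset\real^{n\times n}$ be a convex set of invertible matrices,
  let $\sigma>0$, and assume $p=\PP(I_n-\sigma G\in\mcK)>0$. Then there is an
  orthogonal matrix $U$ such that, for $\mcS=(U^\top\mcK)\cap\Sn$,
  \begin{enumerate}
  \item\label{sec:pd} every matrix in $\mcS$ is positive definite;
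  \item\label{sec:ineq} $p\le\PP(\sym U+\sigma H\in\mcS)$;
  \item\label{sec:eq} if equality holds in~\ref{sec:ineq}, then the interior
    of $U^\top\mcK$ is invariant under the addition of skew-symmetric matrices.
  \end{enumerate}
\end{theorem}

The matrix $U$ is the orthogonal polar factor of the Gaussian barycenter of
$\mcK$. Since $\mcS$ is a linear section of a rotation of $\mcK$, its
complexity is at most that of $\mcK$.

\subsection{Polytopes of positive semidefinite matrices}

Next we bound the size of such a section in terms of its complexity.

\begin{theorem}[Gaussian width and complexity]\label{thm:width}
  Let $\mcP\subset\{X\in\Sn\mid X\succeq0,\ \tr X\le1\}$ be a nonempty set of
  complexity at most $s$, where $s\ge2$. Then
  \[
    \gw(\mcP)\le C\sqrt{\log s}.
  \]
\end{theorem}

For a polytope with $s$ vertices, this is the usual bound on the maximum of
$s$ Gaussian variables. The diagonal simplex with $s\le n$ vertices shows that
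the order is attained. The theorem says that the same bound holds with
auxiliary variables, although $\mcP$ may then have exponentially many
vertices. Positive semidefiniteness is essential: by~\citep{BTN01}, the
Frobenius unit ball contains a polytope of complexity $O(n^2)$ whose width is
of order $n$. For comparison, the hypercontractive estimate in the proof
of~\citep[Theorem~2]{Faw21} grows like $(\log s)^{3/2}$.

\subsection{Products of rows}

For sets that constrain each row separately, a stronger volume bound holds
regardless of complexity.

\begin{theorem}[Volume of a product of rows]\label{thm:rows}
  Let $\mcK_1,\dots,\mcK_n\subset\real^n$ be nonempty, bounded, open, and
  convex. Assume that every matrix whose $i$th row lies in $\mcK_i$ for each
  $i$ is invertible. Let $M$ be the matrix whose $i$th row is the centroid of
  $\mcK_i$. Then
  \[
    \prod_{i=1}^n\vol(\mcK_i)\le\Big(\frac{4\pi e}{n}\Big)^{n^2}|\det M|^n .
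  \]
\end{theorem}

\section{Largest search spaces for implicit neural networks}\label{sec:main}

We now answer the question of the introduction, starting with the widest
class of search spaces.

\begin{theorem}[The largest convex search space]\label{thm:convex}
  Let $n\ge1$ and $\sigma>0$. Let $\mcQ$ be a convex search space or, more
  generally, a convex set such that $I_n-A$ is invertible for all $A\in\mcQ$.
  Then
  \begin{enumerate}
  \item\label{cvx:ineq}
    $p_\sigma(\mcQ)\le p_\sigma(\{A\mid\mu_2(A)<1\})$;
  \item\label{cvx:eq} equality holds if and only if the interior of $\mcQ$ is
    $\{A\mid\mu_2(A)<1\}$.
  \end{enumerate}
\end{theorem}

A non-Euclidean norm can certify individual matrices that the Euclidean norm
does not. The next corollary shows that it never certifies a Gaussian matrix
with higher probability.

\begin{corollary}[Matrix measures and solid angles]\label{cor:measure}
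  For every $n\ge1$,
  \begin{enumerate}
  \item\label{cor:mu} the matrix measure $\mu$ of any norm on $\real^n$
    satisfies $\PP(\mu(G)<t)\le\PP(\mu_2(G)<t)$ for all $t>0$;
  \item\label{cor:cone} every convex cone $\mcK$ of invertible $n\times n$
    matrices satisfies $\PP(G\in\mcK)\le\PP(G+G^\top\succ0)$.
  \end{enumerate}
\end{corollary}

The next theorem gives the cost of replacing the matrix inequality by linear
inequalities.

\begin{theorem}[The largest polytopic search space]\label{thm:polytopic}
  Let $n\ge1$ and $s\ge2$.
  \begin{enumerate}
  \item\label{poly:upper} Every search space $\mcQ$ of complexity at most $s$
    satisfies, for all $\sigma>0$,
    \[
      \rad_\sigma(\mcQ)\le C\min\big\{1,\rho\sqrt{\log s}\big\}^{1/2}.
    \]
  \item\label{poly:lower} If $s\ge(10n)^3$, then there is a search space
    $\mcQ\subset\{A\mid\mu_2(A)\le\frac12\}$ of complexity at most $s$ that
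    satisfies, for all $\sigma>0$,
    \[
      \rad_\sigma(\mcQ)\ge c\min\big\{1,\rho\sqrt{\log s}\big\}^{1/2}.
    \]
  \item\label{poly:sym} The search space
    $\{A\mid\mu_\infty(\sym A)\le\frac12\}$ has complexity at most $2n^2$ and
    radius at least $c\min\{1,\rho\}^{1/2}$ for all $\sigma>0$.
  \end{enumerate}
\end{theorem}

The set in part~\ref{poly:lower} imposes a form of block diagonal
dominance~\citep{FV62} on $I_n-\sym A$, with blocks of order $\log s$.
Finally, for neuron-wise constraints the square root disappears.

\begin{theorem}[The largest neuron-wise search space]\label{thm:neuronwise}
  For all $n\ge1$ and $\sigma>0$,
  \begin{enumerate}
  \item\label{row:upper} every neuron-wise search space $\mcQ$ satisfies
    $\rad_\sigma(\mcQ)\le\min\{1,41\rho\}$;
  \item\label{row:lower} the NEMON set $\{A\mid\mu_\infty(A)\le\frac12\}$ has
    radius at least $c\min\{1,\rho\}$.
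  \end{enumerate}
\end{theorem}

\section{Theoretical comparisons}\label{sec:comparison}

Table~\ref{tab:sizes} specializes the results to the common initialization
$\sigma=1/\sqrt n$, for which $\rho=2/\sqrt n$. Smaller entries correspond to
larger search spaces.

\begin{table}[ht]\centering
  \begin{tabular}{ll}
    \toprule
    Search space & $-\log p_\sigma$ \\
    \midrule
    NEMON, $\mu_\infty(A)<1$ & $\frac12n^2\log n+O(n^2)$\\[2pt]
    largest neuron-wise & $\frac12n^2\log n+O(n^2)$\\[2pt]
    $\mu_\infty(\sym A)\le\frac12$ & $(\frac14+o(1))\,n^2\log n$\\[2pt]
    largest of complexity $s$, for $(10n)^3\le s\le e^n$
      & $\frac14n^2\log(n/\log s)+O(n^2)$\\[2pt]
    MON, $\mu_2(A)<1$ (largest convex) & $O(n^2)$\\
    \bottomrule
  \end{tabular}
  \caption{Sizes of search spaces at variance $1/n$.}\label{tab:sizes}
\end{table}

\paragraph*{NEMON.}
No choice of diagonal weights, and no other constraint on individual rows,
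increases the radius of the NEMON set by more than a constant factor. As a
polytope, however, it is far from the largest. Imposing the same inequalities
on $\sym A$ raises the radius from order $n^{-1/2}$ to at least order
$n^{-1/4}$. No search space of polynomial complexity exceeds order
$(\log n/n)^{1/4}$. The symmetrized condition does not imply
$\mu_\infty(A)<1$, so the $\ell_\infty$ Lipschitz bounds of~\citep{JDPB21} do
not apply to it.

\paragraph*{MON.}
The MON set has radius bounded below by a universal constant. At variance
$1/n$, a polytopic search space comes within a constant factor of this radius
only if it has $e^{\Omega(n)}$ inequalities. This holds even if the polytope
lies partly outside the MON set.

\section{Conclusion}

We determined the largest convex search space for implicit networks exactly,
and the sizes of the largest polytopic and neuron-wise search spaces up to a
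constant factor per weight. The constant in Theorem~\ref{thm:width} is
universal but very large, so Theorem~\ref{thm:polytopic}\ref{poly:upper}
should be read as a statement about orders of growth. Our results concern sets
of weights and make no claim about the accuracy of trained networks. We leave
open whether the NEMON set is exactly the largest neuron-wise search space,
and how much larger than the MON set the non-convex set of all well-posed
matrices is.

\appendix

\section{A review of convex and Gaussian geometry}\label{app:review}

\paragraph*{Convex geometry.}
We use the following classical results. For (F1)--(F3), see~\citep{AGM15}.
The constants in (F2) and (F3) use that the Euclidean unit ball of $\real^m$
has volume at most $(2\pi e/m)^{m/2}$.
\begin{itemize}
\item[(F1)] (Pr\'ekopa.) Marginals of log-concave functions are log-concave.
\item[(F2)] (Urysohn.) A nonempty compact convex set $\mcP\subset\Sn$
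  satisfies $\vol(\mcP)^{1/d}\le6\gw(\mcP)/d$.
\item[(F3)] (Blaschke--Santal\'o.) An origin-symmetric convex body
  $F\subset\real^n$ and its polar satisfy
  $\vol(F)\vol(F^\circ)\le(2\pi e/n)^n$.
\item[(F4)] (Milman--Pajor~\citep{MP00}.) A convex body $K\subset\real^n$ with
  centroid $0$ satisfies $\vol(K\cap(-K))\ge2^{-n}\vol(K)$.
\item[(F5)] (KKM lemma~\citep{KKM29}.) Let $\Sigma_1,\dots,\Sigma_n$ be closed
  subsets of the unit simplex of $\real^n$. If every point $\eta$ of the
  simplex lies in some $\Sigma_i$ with $\eta_i>0$, then
  $\bigcap_i\Sigma_i\neq\emptyset$.
\end{itemize}

\paragraph*{Gaussian estimates.}
Let $\xi$ be a standard Gaussian vector in $\real^m$. Fact (F6) follows by
comparing densities. For (F7) and (F8), see~\citep{AGM15,Ver18}.
\begin{itemize}
\item[(F6)] For an origin-symmetric Borel set $\mathcal B$, a vector $v$, and
  $0<\alpha\le1$,
  \[
    \PP(\xi+v\in\mathcal B)\ge e^{-|v|^2/2}\,\PP(\xi\in\mathcal B),\qquad
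    \PP(\xi\in\alpha\mathcal B)\ge\alpha^m\,\PP(\xi\in\mathcal B).
  \]
\item[(F7)] If $g$ is $\kappa$-Lipschitz, then
  $\EE e^{g(\xi)}\le e^{\EE g(\xi)+\kappa^2/2}$.
\item[(F8)] A standard Gaussian matrix with at most $k$ rows and at most $k$
  columns has expected spectral norm at most $2\sqrt k$. The unit sphere of
  $\real^k$ has a $\frac14$-net with at most $9^k$ points. If $u$ and $v$ range
  over such nets, then $\|E\|_2\le2\max_{u,v}u^\top Ev$ for every matrix $E$.
\end{itemize}
We also use the elementary bound
\begin{equation}\label{eq:shells}
  \sum_{k\ge1}k^me^{-m(k-1)^2/2}
  \le\Big(\sum_{k\ge1}ke^{-(k-1)^2/2}\Big)^m\le3^m,\qquad m\ge1.
\end{equation}

\paragraph*{The Ornstein--Uhlenbeck semigroup.}
For functions on a Euclidean space, $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian measure.
For $r,\lambda>0$, define
\[
  \OO_ra(z)=\EE\,a\big(e^{-r}z+\sqrt{1-e^{-2r}}\,\xi\big),\qquad
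  \OR_\lambda=\int_0^\infty e^{-r}\,\OO_{r/\lambda}\,dr .
\]
These operators are self-adjoint contractions that preserve nonnegativity and
means. They multiply the $k$th Wiener chaos, that is, the span of the Hermite
polynomials of degree $k$, by $e^{-kr}$ and $\lambda/(\lambda+k)$,
respectively. The Cauchy--Schwarz inequality for the density ratio of two
shifted Gaussians gives the Harnack inequality~\citep{Wan97}: for $a\ge0$ and
all $z,z'$,
\begin{equation}\label{eq:harnack}
  \big(\OO_r\sqrt a\,(z)\big)^2
  \le\OO_ra(z')\,\exp\Big(\frac{|z-z'|^2}{e^{2r}-1}\Big)
  \le\OO_ra(z')\,\exp\Big(\frac{|z-z'|^2}{2r}\Big).
\end{equation}

\section{A signed density that is almost nonnegative on products}
\label{app:density}

This appendix constructs the test function for the proof of
Theorem~\ref{thm:width}. The first step shows that a little noise turns any
nonnegative function into one with controlled logarithmic derivatives, plus a
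nonnegative remainder of smaller norm. The noise acts for an exponentially
distributed time. This produces exponential tails, under which a
log-Lipschitz function fits.

\begin{lemma}[Regular part of a smoothed function]\label{lem:regular}
  There are universal constants $J\in\mathbb N$ and $L\ge1$ with the following
  property. Let $\lambda>0$, let $\ON_\lambda=\OO_{1/\lambda}\OR_\lambda^J$,
  and let $a\ge0$ be a bounded Borel function on a Euclidean space. Then
  $\ON_\lambda a=w+y$, where $w,y\ge0$ are bounded and
  \begin{enumerate}
  \item $w$ is smooth with bounded derivatives of all orders, is either
    positive everywhere or identically zero, and satisfies
    $|\nabla w|\le L\sqrt\lambda\,w$ and $|\nabla^2w|\le L\lambda\,w$;
  \item $\|y\|\le\frac18\|a\|$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $\mathcal C$ be the set of bounded functions $w\ge0$ such that
  $w(z)\le e^{20\sqrt\lambda|z-z'|}w(z')$ for all $z,z'$. It is a convex cone,
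  and it is preserved by every $\OO_r$ and hence by $\OR_\lambda$.

  \emph{Step 1: there is $w\in\mathcal C$ with}
  \begin{equation}\label{eq:onestep}
    w\le\OR_\lambda a,\qquad
    \|\OR_\lambda a-w\|^2\le(1-e^{-40}/3)\,\|a\|^2 .
  \end{equation}
  Let $\OV=\OO_{1/\lambda}$ and
  $f=(1-e^{-1})^{-1}\int_0^1e^{-r}\OO_{r/\lambda}a\,dr$. Then $f\ge0$ is
  bounded, $\|f\|\le\|a\|$, and
  \begin{equation}\label{eq:geometric}
    \OR_\lambda a=(1-e^{-1})\sum_{j\ge0}e^{-j}\,\OV^jf .
  \end{equation}
  If $\|f\|=0$, take $w=0$. Otherwise scale $a$ so that $\|f\|=1$. Let $\Pi$
  be the spectral projection of $\OV$ onto the eigenvalues in $[\frac12,1]$.
  At an eigenvalue $v$, the operator applied to $f$ in~\eqref{eq:geometric}
  has multiplier $(1-e^{-1})/(1-v/e)$. This is at most $1$, and it is at most
  $\frac45$ when $v<\frac12$. So if $\|f-\Pi f\|\ge\frac15$, then
  $\|\OR_\lambda a\|^2\le1-\frac9{625}$, and $w=0$
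  satisfies~\eqref{eq:onestep}.

  Assume now that $\|f-\Pi f\|<\frac15$. Let $\Omega$ be the set of points $z$
  such that
  \[
    \OV^jf(z)\ge200^{-j}f(z)\quad\text{and}\quad
    \OV^j(f^2)(z)\le4^jf(z)^2\qquad\text{for all }j\ge1 .
  \]
  We claim that $\|f1_\Omega\|^2\ge\frac13$. Let $S_j$ be the set of points at
  which $j$ is the smallest index violating the first inequality. Put
  $f_j=f1_{S_j}$ and $S=\bigcup_jS_j$. Since $0\le f_j\le f$,
  \[
    2^{-j}\|\Pi f_j\|^2\le\langle f_j,\OV^jf_j\rangle
    \le\langle f_j,\OV^jf\rangle\le200^{-j}.
  \]
  Hence $\|\Pi f_j\|\le10^{-j}$, and
  \[
    \|f1_S\|^2=\langle f1_S,f\rangle
    \le\sum_{j\ge1}\|\Pi f_j\|+\|f-\Pi f\|\le\tfrac19+\tfrac15<\tfrac13 .
  \]
  On the set where the second inequality fails at index $j$, the integral of
  $f^2$ is at most $4^{-j}\,\EE\,\OV^j(f^2)=4^{-j}$. These bounds sum to
  $\frac13$, which proves the claim.

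  Let $z\in\Omega$ with $f(z)>0$. H\"older's inequality gives
  $(\OV^jf)^3\le(\OV^j\sqrt f)^2\,\OV^j(f^2)$, so that
  \[
    \big(\OV^j\sqrt f\,(z)\big)^2\ge(4\cdot200^3)^{-j}f(z)\ge e^{-18j}f(z),
    \qquad j\ge1 .
  \]
  Given $z'$, set $\delta=\sqrt\lambda|z-z'|$ and $j=\lfloor\delta\rfloor+1$.
  We keep the $j$th term of~\eqref{eq:geometric} and apply~\eqref{eq:harnack}
  with $r=j/\lambda$. Using $\delta\le j\le\delta+1$ and
  $1-e^{-1}\ge e^{-1/2}$, we obtain
  \[
    \OR_\lambda a(z')\ge(1-e^{-1})\,e^{-19j-\delta^2/(2j)}f(z)
    \ge e^{-20j}f(z)\ge e^{-20-20\delta}f(z).
  \]
  Therefore the function
  \[
    w(z')=e^{-20}\sup_{z\in\Omega}f(z)\,e^{-20\sqrt\lambda|z-z'|}
  \]
  belongs to $\mathcal C$ and satisfies
  $e^{-20}f1_\Omega\le w\le\OR_\lambda a$. It follows that
  $\|\OR_\lambda a-w\|^2\le\|\OR_\lambda a\|^2-\|w\|^2\le1-e^{-40}/3$, which
  proves~\eqref{eq:onestep}.

  \emph{Step 2: iteration.} Choose $J$ with $(1-e^{-40}/3)^{J/2}\le\frac18$.
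  Starting from $y_0=a$, Step~1 gives $\OR_\lambda y_{i-1}=w_i+y_i$ with
  $w_i\in\mathcal C$ and $y_i\ge0$. Then $\OR_\lambda^Ja=\bar w+y_J$, where
  $\bar w=\sum_{i=1}^J\OR_\lambda^{J-i}w_i\in\mathcal C$ and
  $\|y_J\|\le\frac18\|a\|$. Set $w=\OV\bar w$ and $y=\OV y_J$.

  \emph{Step 3: derivatives.} If $\bar w$ vanishes at one point, it vanishes
  identically and there is nothing to prove. Otherwise $w$ is positive. It is
  smooth with bounded derivatives because $\bar w$ is bounded, and
  $|\nabla w|\le20\sqrt\lambda\,w$ because $w\in\mathcal C$. Fix $z$, let
  $r=1/\lambda$, and put $g(\xi)=\log\bar w(e^{-r}z+\sqrt{1-e^{-2r}}\,\xi)$.
  Then
  \[
    w(z)=\EE e^{g(\xi)},\qquad
    \nabla^2w(z)=\frac{1}{e^{2r}-1}\,\EE\big[(\xi\xi^\top-I)\,e^{g(\xi)}\big].
  \]
  For symmetric $E$ with $|E|=1$, we have
  $\EE\langle E,\xi\xi^\top-I\rangle^2=2$. The Cauchy--Schwarz inequality thus
  gives $|\nabla^2w(z)|\le\lambda(\EE e^{2g})^{1/2}$. The function $g$ is
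  $20\sqrt2$-Lipschitz, so (F7) and Jensen's inequality give
  $\EE e^{2g}\le e^{1600}w(z)^2$. The lemma follows with $L=e^{800}$.
\end{proof}

The second step is Krivine's form of Grothendieck's inequality. We recall its
proof in order to have measurable functions.

\begin{lemma}[Krivine's rounding~\citep{Kri79}]\label{lem:krivine}
  On the unit ball of a finite-dimensional Euclidean space, there are jointly
  measurable random functions $\varphi,\psi$ with values in $[0,2]$ such that
  $\EE[\varphi(u)\psi(v)]=1+\frac12\langle u,v\rangle$ for all $u,v$.
\end{lemma}

\begin{proof}
  Let $\beta=\operatorname{arcsinh}1$. Let $\Gamma_k$, $k\ge0$, be independent
  standard Gaussian tensors of order $2k+1$. For a unit vector $u$, set
  \[
    \zeta_\pm(u)=\sum_{k\ge0}(\pm1)^k\sqrt{\beta^{2k+1}/(2k+1)!}\;
    \langle\Gamma_k,u^{\otimes(2k+1)}\rangle,
  \]
  with the value $0$ if the series diverges. For unit vectors $u,v$, the
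  variables $\zeta_+(u)$ and $\zeta_-(v)$ are jointly Gaussian with mean $0$,
  variance $\sinh\beta=1$, and correlation $\sin(\beta\langle u,v\rangle)$.
  Their signs therefore have mean $0$ and correlation
  $\frac{2\beta}\pi\langle u,v\rangle$. Since $\pi/(4\beta)<1$, the functions
  \[
    \varphi(u)=1+|u|\sign\zeta_+(u/|u|),\qquad
    \psi(v)=1+\frac\pi{4\beta}|v|\sign\zeta_-(v/|v|),
  \]
  with $\varphi(0)=\psi(0)=1$, have the required properties.
\end{proof}

We now consider functions of $(H,x)$, where $H\in\Sn$ and $x\in\real^n$ are
independent standard Gaussian vectors. We write $(a\otimes b)(H,x)=a(H)b(x)$.
For an orthonormal basis $E_1,\dots,E_d$ of $\Sn$, define the third-order
operator
\[
  \OD=\sum_{i=1}^d\langle E_i,\nabla_H\rangle\,\langle E_i,\nabla_x^2\rangle,
  \qquad\text{so that}\qquad
  \OD(a\otimes b)=\langle\nabla a(H),\nabla^2b(x)\rangle .
\]
Let $\OD^*$ be its adjoint under Gaussian integration by parts, and let
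$h_k=(\OD^*)^k1$. The polynomial $h_k$ lies in the $k$th chaos in $H$ and in
the $2k$th chaos in $x$. In particular, $h_0=1$ and
$h_1=\langle H,xx^\top-I_n\rangle$. For smooth $F$ with bounded derivatives,
\begin{equation}\label{eq:parts}
  \EE[h_k\,\OD F]=\EE[h_{k+1}F].
\end{equation}
For polynomials $a$ and $b$, integration by parts gives
$\EE[h_k\,a\otimes b]=\langle\EE\nabla^ka,\EE\nabla^{2k}b\rangle$, where
$(\Sn)^{\otimes k}$ is viewed as a subspace of $(\real^n)^{\otimes2k}$. The
$k$th chaos component of $a$ has norm $|\EE\nabla^ka|/\sqrt{k!}$, and likewise
for $b$. By density, all $a,b\in L^2$ satisfy
\begin{equation}\label{eq:crude}
  \big|\EE[h_k\,a\otimes b]\big|\le\sqrt{k!\,(2k)!}\,\|a\|\|b\|
  \le(2k^{3/2})^k\|a\|\|b\|,\qquad k\ge1 .
\end{equation}

\begin{lemma}[The signed density]\label{lem:density}
  For all integers $n,T\ge1$, there are $\tau\ge c/\sqrt T$ and real numbers
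  $\beta_2,\dots,\beta_T$ such that $\chi=1-\tau h_1+\sum_{k=2}^T\beta_kh_k$
  satisfies
  \[
    \EE[\chi\,a\otimes b]\ge-2^{-T}\|a\|\|b\|
    \qquad\text{for all nonnegative }a,b\in L^2 .
  \]
\end{lemma}

\begin{proof}
  By truncation, it suffices to treat bounded Borel functions $a,b\ge0$. For
  an integer $m\ge0$ and for $t\ge0$, $\lambda>0$, $\varepsilon\in\real$,
  define the linear functional
  \[
    \Lambda^\varepsilon_{m,t,\lambda}(F)
    =\sum_{k=0}^m\binom mk\varepsilon^k\,\omega_k(t,\lambda)\,\EE[h_kF],
    \qquad \omega_k(t,\lambda)=\Big(\frac\lambda{\lambda+k}\Big)^t .
  \]

  \emph{Step 1: two identities.} The operator $\ON_\lambda$ multiplies the
  $k$th chaos by $e^{-k/\lambda}\omega_k(J,\lambda)$, and $\ON_{2\lambda}$
  multiplies the $2k$th chaos by the same number. Hence, for $t\ge2J$,
  \begin{equation}\label{eq:noise}
    \Lambda^\varepsilon_{m,t,\lambda}(a\otimes b)
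    =\Lambda^{\varepsilon'}_{m,t',\lambda}
      (\ON_\lambda a\otimes\ON_{2\lambda}b),
    \qquad t'=t-2J,\quad\varepsilon'=\varepsilon e^{2/\lambda}.
  \end{equation}
  Next, let $F$ be smooth with bounded derivatives and let $m\ge1$. Writing
  $\omega_k=\omega_k(t,\lambda)$, Pascal's rule and~\eqref{eq:parts} give
  \[
    \Lambda^\varepsilon_{m,t,\lambda}(F)
    =\sum_{k=0}^{m-1}\binom{m-1}k\varepsilon^k
    \Big(\omega_{k+1}\,\EE[h_k(F+\varepsilon\OD F)]
      +(\omega_k-\omega_{k+1})\,\EE[h_kF]\Big).
  \]
  Moreover,
  \[
    \omega_{k+1}=\Big(\frac\lambda{\lambda+1}\Big)^t\omega_k(t,\lambda+1),
    \qquad
    \omega_k-\omega_{k+1}
    =\int_\lambda^{\lambda+1}\frac{t\lambda^t}{\nu^{t+1}}\,
      \omega_k(t+1,\nu)\,d\nu .
  \]
  Therefore
  \begin{equation}\label{eq:pascal}
    \Lambda^\varepsilon_{m,t,\lambda}(F)
    =\Big(\frac\lambda{\lambda+1}\Big)^t
      \Lambda^\varepsilon_{m-1,t,\lambda+1}(F+\varepsilon\OD F)
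    +\int_\lambda^{\lambda+1}\frac{t\lambda^t}{\nu^{t+1}}\,
      \Lambda^\varepsilon_{m-1,t+1,\nu}(F)\,d\nu .
  \end{equation}
  The weights on the right-hand side are nonnegative and have total mass $1$.

  \emph{Step 2: a recursion.} Let $\varepsilon_0=(12L^2T^{3/2})^{-1}$. For
  integers $0\le m\le T$ and $j\ge0$, call a triple $(t,\lambda,\varepsilon)$
  \emph{$(m,j)$-admissible} if
  \[
    t\ge2Jj,\qquad T\le\lambda\le2T-m,\qquad
    |\varepsilon|\le\varepsilon_0e^{-2j/T}.
  \]
  Let $\Delta(m,j)$ be the least $\Delta\ge0$ such that
  $\Lambda^\varepsilon_{m,t,\lambda}(a\otimes b)\ge-\Delta\|a\|\|b\|$ for all
  such triples and all bounded Borel $a,b\ge0$. Clearly $\Delta(0,j)=0$.
  By~\eqref{eq:crude}, $\Delta(m,j)\le(1+2\varepsilon_0T^{3/2})^m\le2^m$. We
  claim that
  \begin{equation}\label{eq:recursion}
    \Delta(m,j)\le\tfrac14\Delta(m,j-1)+4\Delta(m-1,j-1),\qquad m,j\ge1 .
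  \end{equation}

  Let $(t,\lambda,\varepsilon)$ be $(m,j)$-admissible, and let
  $\|a\|,\|b\|\le1$. The triple $(t',\lambda,\varepsilon')$
  in~\eqref{eq:noise} is $(m,j-1)$-admissible. Lemma~\ref{lem:regular} gives
  $\ON_\lambda a=w_a+y_a$ and $\ON_{2\lambda}b=w_b+y_b$, and we have
  $\|w_a\|,\|w_b\|\le1$. We split
  \[
    \ON_\lambda a\otimes\ON_{2\lambda}b
    =F+y_a\otimes\ON_{2\lambda}b+w_a\otimes y_b,
    \qquad F=w_a\otimes w_b .
  \]
  On each of the last two terms, $\Lambda^{\varepsilon'}_{m,t',\lambda}$ is at
  least $-\frac18\Delta(m,j-1)$.

  It remains to treat $F$, and we may assume $w_a,w_b>0$. Define
  \[
    u(H)=\frac{\nabla w_a(H)}{L\sqrt{2T}\,w_a(H)},\qquad
    v(x)=2\varepsilon'L\sqrt{2T}\;\frac{\nabla^2w_b(x)}{w_b(x)} .
  \]
  Since $\lambda\le2T$, Lemma~\ref{lem:regular} gives $|u|\le1$ and
  $|v|\le8\sqrt2\,\varepsilon_0L^2T^{3/2}\le1$. By Lemma~\ref{lem:krivine},
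  \[
    F+\varepsilon'\OD F=F\cdot\big(1+\tfrac12\langle u,v\rangle\big)
    =\EE_{\varphi,\psi}\big[(w_a\,\varphi(u))\otimes(w_b\,\psi(v))\big].
  \]
  Thus $F+\varepsilon'\OD F$ is an average of products of two bounded
  nonnegative functions, each of norm at most $2$. Now apply~\eqref{eq:pascal}
  with $(t',\lambda,\varepsilon')$. All triples on its right-hand side are
  $(m-1,j-1)$-admissible. By Fubini's theorem,
  $\Lambda^{\varepsilon'}_{m,t',\lambda}(F)\ge-4\Delta(m-1,j-1)$. Together
  with~\eqref{eq:noise}, this proves~\eqref{eq:recursion}.

  \emph{Step 3: choice of parameters.} Induction on $j$
  in~\eqref{eq:recursion} gives $\Delta(m,j)\le16^m2^{-j}$. In particular,
  $\Delta(T,5T)\le2^{-T}$. The triple $t=10JT$, $\lambda=T$,
  $\varepsilon=-\varepsilon_0e^{-10}$ is $(T,5T)$-admissible. For this triple,
  $\Lambda^\varepsilon_{T,t,\lambda}(F)=\EE[\chi F]$, where $\chi$ has the
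  stated form and
  \[
    \tau=T\varepsilon_0e^{-10}\Big(\frac T{T+1}\Big)^{10JT}
    \ge\frac{e^{-10-10J}}{12L^2\sqrt T}. \qedhere
  \]
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proofs of results in Section~\ref{sec:geometry}}

\begin{proof}[Proof of Theorem~\ref{thm:section}]
  The boundary of a convex set has measure zero. Hence the interior of $\mcK$
  is nonempty and has probability $p$, and it contains the barycenter
  \[
    M=\EE[\,I_n-\sigma G\mid I_n-\sigma G\in\mcK\,].
  \]
  In particular, $M$ is invertible. Let $M=UP$ be its polar decomposition,
  with $U$ orthogonal and $P\succ0$.

  Regarding part~\ref{sec:pd}, the set $\mcS$ is convex, consists of
  invertible symmetric matrices, and contains $P$. The smallest eigenvalue is
  continuous and never zero on $\mcS$, so it is positive on $\mcS$.

  Regarding part~\ref{sec:ineq}, let $\mcK'$ be the interior of $U^\top\mcK$.
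  Write $U^\top(I_n-\sigma G)=X+Z$ with $X$ symmetric and $Z$ skew-symmetric.
  Since $-U^\top G$ has the law of $G$, the matrices $X$ and $Z$ are
  independent Gaussian vectors, and $X$ has the law of $\sym U+\sigma H$. For
  skew-symmetric $z$, let $f(z)=\PP(X+z\in\mcK')$. Then $\EE f(Z)=p$, and $f$
  is log-concave by (F1). Conditionally on $X+Z\in\mcK'$, the matrix $Z$ has
  density $f/p$ with respect to its original law. Its conditional mean is the
  skew-symmetric part of $U^\top M=P$, which is $0$. Jensen's inequality,
  first for the concave function $\log f$ and then for the convex function
  $t\log t$, gives
  \begin{equation}\label{eq:jensen}
    \log f(0)\ge\frac1p\,\EE\big[f(Z)\log f(Z)\big]\ge\log p .
  \end{equation}
  Since $f(0)\le\PP(X\in\mcS)$, part~\ref{sec:ineq} follows.

  Regarding part~\ref{sec:eq}, both inequalities in~\eqref{eq:jensen} are now
  equalities. By strict convexity of $t\log t$, we get $f=p$ almost
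  everywhere. Choose $R$ with $\PP(|X|>R)<p$, and fix a skew-symmetric $z$.
  For each $j\ge1$, pick a skew-symmetric $z_j$ with $|z_j-jz|\le1$ and
  $f(z_j)=p$. There is $X_j\in\Sn$ with $|X_j|\le R$ and $X_j+z_j\in\mcK'$.
  For $Y\in\mcK'$, the points $(1-\frac1j)Y+\frac1j(X_j+z_j)$ lie in $\mcK'$
  and converge to $Y+z$. So the open set $\mcK'+z$ lies in the closure of the
  open convex set $\mcK'$, and therefore in $\mcK'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
  The set $\mcP$ is a bounded polyhedron. Let $X(H)$ be the first vertex, in a
  fixed order, that maximizes $\langle H,X\rangle$ over $\mcP$. Set
  $F(H,x)=x^\top X(H)x$.

  We first factor $F$ as in~\citep{Yan91}. Write $\mcP$ in the
  form~\eqref{eq:lift}. For each $x$, the linear function
  $(X,z)\mapsto x^\top Xx$ is nonnegative on the nonempty set of feasible
  pairs. By the affine form of Farkas' lemma, there are
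  $b_0(x),\dots,b_s(x)\ge0$ with
  \[
    x^\top Xx=b_0(x)+\sum_{j=1}^sb_j(x)\,\ell_j(X,z)
    \qquad\text{for all }(X,z)\in\mathcal L .
  \]
  Choosing the coefficient vector of least Euclidean norm makes the $b_j$
  semialgebraic, hence Borel. Fix a feasible $z(X)$ for each vertex $X$, and
  let $a_0=1$ and $a_j(H)=\ell_j(X(H),z(X(H)))\ge0$. Then
  $F=\sum_{j=0}^sa_j\otimes b_j$. We discard the terms that vanish almost
  everywhere. For the others, $0\le a_j\otimes b_j\le F$ gives
  \[
    \|a_j\|^2\|b_j\|^2\le\EE F^2
    =\EE\big[(\tr X(H))^2+2|X(H)|^2\big]\le3 .
  \]

  Next, $\EE F=\EE\tr X(H)\le1$ and
  $\EE[h_1F]=2\,\EE\langle H,X(H)\rangle=2\gw(\mcP)$. For $k\ge2$ we have
  $\EE[h_kF]=0$, because $F$ is quadratic in $x$. Lemma~\ref{lem:density} with
  $T=\lceil\log_2(s+1)\rceil$ now yields
  \[
    1-2\tau\gw(\mcP)\ge\EE[\chi F]\ge-(s+1)\,2^{-T}\sqrt3\ge-\sqrt3 .
  \]
  Hence $\gw(\mcP)\le2/\tau\le C\sqrt{\log s}$.
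\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
  Let $m_i$ be the centroid of $\mcK_i$. The matrix $M$ is invertible by
  assumption. Define the origin-symmetric, bounded, open convex sets
  \[
    F_i=M^{-\top}\big((\mcK_i-m_i)\cap(m_i-\mcK_i)\big).
  \]
  By (F4), $\vol(\mcK_i)\le2^n|\det M|\vol(F_i)$. By (F3), it therefore
  suffices to prove that $\prod_i\vol(F_i^\circ)\ge1$.

  Let $N_i(u)=\sup_{f\in F_i}\langle f,u\rangle$ be the norm whose unit ball
  is $F_i^\circ$. If $f_i\in F_i$ for all $i$, then the matrix with rows
  $e_i+f_i$ is invertible, because its product with $M$ has rows
  $m_i+M^\top f_i\in\mcK_i$. It follows that
  \begin{equation}\label{eq:cover}
    \text{for every }u\ne0\text{ there is }i\text{ with }N_i(u)\le|u_i| .
  \end{equation}
  Indeed, otherwise we could choose $f_i\in F_i$ with
  $\langle f_i,u\rangle=-u_i$ for all $i$, and that matrix would annihilate
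  $u$.

  Let $g$ be uniformly distributed in $[-1,1]^n$. In the unit simplex, define
  \[
    \Sigma_i=\big\{\eta\mid\PP\big(N_i([\eta]g)\le\eta_i\big)\ge1/n\big\}.
  \]
  The probability is upper semicontinuous in $\eta$ by Fatou's lemma, so
  $\Sigma_i$ is closed. For every $\eta$ in the simplex, $[\eta]g\ne0$ almost
  surely. Hence $\eta\in\Sigma_i$ implies $\eta_i>0$, and~\eqref{eq:cover}
  shows that every $\eta$ lies in some $\Sigma_i$. By (F5), there is a point
  $\eta$ in all the $\Sigma_i$, and its entries are positive. For this $\eta$,
  \[
    \vol(F_i^\circ)=\eta_i^{-n}\vol\{u\mid N_i(u)\le\eta_i\}
    \ge\eta_i^{-n}\,\frac{2^n}n\prod_{j=1}^n\eta_j .
  \]
  In the product over $i$ the weights cancel, and we get
  $\prod_i\vol(F_i^\circ)\ge(2^n/n)^n\ge1$.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
  Regarding part~\ref{cvx:ineq}, we may assume $p_\sigma(\mcQ)>0$. Apply
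  Theorem~\ref{thm:section} to $\mcK=I_n-\mcQ$. Since $U$ is orthogonal,
  $\sym U\preceq I_n$. Therefore
  \begin{equation}\label{eq:chain}
    p_\sigma(\mcQ)\le\PP(\sym U+\sigma H\in\mcS)
    \le\PP(\sym U+\sigma H\succ0)\le\PP(I_n+\sigma H\succ0).
  \end{equation}
  Because $H$ and $-H$ have the same law, the last term is
  $\PP(\mu_2(\sigma G)<1)$.

  Regarding part~\ref{cvx:eq}, a convex set and its interior have the same
  size, which proves sufficiency. Conversely, assume equality
  throughout~\eqref{eq:chain}. If $\sym U\ne I_n$, then the open set
  \[
    \{Y\in\Sn\mid I_n+Y\succ0,\ \lambda_{\min}(\sym U+Y)<0\}
  \]
  contains $(\delta-1)I_n$ for small $\delta>0$, and the last inequality
  in~\eqref{eq:chain} is strict. So $\sym U=I_n$, which forces $U=I_n$. By
  Theorem~\ref{thm:section}\ref{sec:eq}, if $Y$ is in the interior of $\mcK$,
  then so is $\sym Y$. By Theorem~\ref{thm:section}\ref{sec:pd},
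  $\sym Y\succ0$. Thus the interior of $\mcQ$ is contained in
  $\{A\mid\mu_2(A)<1\}$. Two nested open convex sets of the same positive
  Gaussian measure coincide.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:measure}]
  Regarding part~\ref{cor:mu}, the set $\{A\mid\mu(A)<1\}$ is convex, and none
  of its matrices has the eigenvalue $1$. Apply Theorem~\ref{thm:convex} with
  $\sigma=1/t$. Regarding part~\ref{cor:cone}, Theorem~\ref{thm:convex} for
  $\mcQ=I_n-\mcK$ gives
  $\PP(\sigma^{-1}I_n-G\in\mcK)\le\PP(\sigma^{-1}I_n+H\succ0)$. Let
  $\sigma\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polytopic}]
  Regarding part~\ref{poly:upper}, assume $p_\sigma(\mcQ)>0$ and apply
  Theorem~\ref{thm:section} to $\mcK=I_n-\mcQ$. The section $\mcS$ has
  complexity at most $s$ and consists of positive definite matrices. Let
  $R=n+\sigma\sqrt{nd}$ and $\mcS_k=\{X\in\mcS\mid\tr X\le kR\}$ for $k\ge1$.
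  The set $\mcS_k$ has complexity at most $s+1$. Theorem~\ref{thm:width},
  applied to $\mcS_k/(kR)$ when it is nonempty, and (F2) give
  \[
    \vol(\mcS_k)\le\big(CkR\sqrt{\log s}/d\big)^d .
  \]
  Consider the event $k-1\le|H|/\sqrt d<k$. On it, the matrix
  $X=\sym U+\sigma H$ satisfies $\tr X\le n+\sigma\sqrt n\,|H|\le kR$, and the
  density of $X$ is at most $\sigma^{-d}e^{-d(k-1)^2/2}$. Summing over $k$ and
  using~\eqref{eq:shells}, we obtain
  \[
    p_\sigma(\mcQ)\le\sum_{k\ge1}\sigma^{-d}e^{-d(k-1)^2/2}\vol(\mcS_k)
    \le\Big(\frac{3CR\sqrt{\log s}}{\sigma d}\Big)^d .
  \]
  Finally, $R/(\sigma d)\le2\rho$, $d\ge n^2/2$, and $p_\sigma(\mcQ)\le1$.
  Hence $p_\sigma(\mcQ)\le\min\{1,6C\rho\sqrt{\log s}\}^{n^2/2}$.

  Regarding part~\ref{poly:lower}, fix $k\in\{1,\dots,n\}$. Partition
  $\{1,\dots,n\}$ into $q=\lceil n/k\rceil\le2n/k$ nonempty blocks with at
  most $k$ elements each, and write $Y_{[ij]}$ for the corresponding blocks of
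  a matrix $Y$. For the $i$th block, choose a net $\mathcal N_i$ as in (F8).
  Let $\mcQ^{(k)}$ be the set of matrices $A$ for which there is $\theta\ge1$
  with
  \[
    u^\top\big((1-\theta)I_n-\sym A\big)_{[ij]}\,v\le\frac\theta{4q}
    \qquad\text{for all }i,j\le q,\ u\in\mathcal N_i,\ v\in\mathcal N_j .
  \]
  This set has complexity at most $n^281^k+1$. By (F8), every block of
  $(1-\theta)I_n-\sym A$ has spectral norm at most $\theta/(2q)$, so the whole
  matrix has spectral norm at most $\theta/2$. Hence
  $\mu_2(A)\le1-\theta/2\le\frac12$ on $\mcQ^{(k)}$.

  To bound the size, take $\theta=1+\sigma\sqrt n=\sigma n\rho$. For
  $A=\sigma G$, we have $(1-\theta)I_n-\sym A=-\sigma(H+\sqrt n\,I_n)$. Let
  \[
    \mathcal B=\{Y\in\Sn\mid\|Y_{[ij]}\|_2\le4\sqrt k\text{ for all }i,j\},
    \qquad\alpha=\min\{1,\rho\sqrt k/32\}.
  \]
  Since $\theta/(4q\sigma)\ge k\rho/8\ge4\alpha\sqrt k$, the event
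  $H+\sqrt n\,I_n\in\alpha\mathcal B$ implies $\sigma G\in\mcQ^{(k)}$. The
  blocks $H_{[ij]}$ with $i\le j$ are independent, and there are at most $d$
  of them. By (F8), each has expected spectral norm at most $2\sqrt k$. So
  Markov's inequality gives $\PP(H\in\mathcal B)\ge2^{-d}$, and (F6) gives
  \[
    p_\sigma(\mcQ^{(k)})\ge e^{-n^2/2}(\alpha/2)^d .
  \]
  Now $d=n^2/2+n/2$ and $\alpha^{n/2}\ge(32\sqrt n)^{-n/2}\ge c^{n^2}$.
  Therefore
  \begin{equation}\label{eq:blocks}
    \rad_\sigma(\mcQ^{(k)})\ge c\min\{1,\rho\sqrt k\}^{1/2}.
  \end{equation}
  Choose $k=\min\{n,\lceil\frac13\log_{81}s\rceil\}$. Because $s\ge(10n)^3$,
  the complexity is at most $81n^2s^{1/3}+1\le s$. Either $k\ge c\log s$, or
  $k=n$ and $\rho\sqrt k\ge1$. In both cases~\eqref{eq:blocks} proves
  part~\ref{poly:lower}.

  Regarding part~\ref{poly:sym}, the set is a search space because
  $\mu_2(A)=\lambda_{\max}(\sym A)\le\mu_\infty(\sym A)$. It is a linear
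  preimage of a NEMON training set, so its complexity is at most $2n^2$. For
  $A\in\mcQ^{(1)}$, every entry of $(1-\theta)I_n-\sym A$ has absolute value
  at most $\theta/(4n)$. Hence
  $\mu_\infty(\sym A)\le1-\theta+\theta/4\le\frac14$, and~\eqref{eq:blocks}
  with $k=1$ gives the bound on the radius.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neuronwise}]
  Regarding part~\ref{row:upper}, let $\mcK_i$ be the interior of the convex
  hull of $e_i-\mcQ_i$. The determinant is linear in each row.
  By~\eqref{eq:det}, it is therefore positive on every matrix with rows in
  $\mcK_1,\dots,\mcK_n$. Let $G_i$ be the $i$th row of $G$. Since boundaries
  of convex sets have measure zero,
  $p_\sigma(\mcQ)\le\PP(e_i-\sigma G_i\in\mcK_i\text{ for all }i)$.

  For $k\ge1$, let $\mcK_i^{k}$ be the intersection of $\mcK_i$ with the open
  ball of center $e_i$ and radius $k\sigma\sqrt n$. Its points have norm at
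  most $k(1+\sigma\sqrt n)=k\sigma n\rho$. Theorem~\ref{thm:rows} and
  Hadamard's determinant inequality give, for all positive integers
  $k_1,\dots,k_n$,
  \[
    \prod_{i=1}^n\vol(\mcK_i^{k_i})
    \le(4\pi e\,\sigma\rho)^{n^2}\prod_{i=1}^nk_i^n .
  \]
  This also holds if one of the sets is empty. We sum over the events
  $\{k_i-1\le|G_i|/\sqrt n<k_i\text{ for all }i\}$, bound the Gaussian density
  on each of them, and use~\eqref{eq:shells}:
  \[
    p_\sigma(\mcQ)
    \le\Big(\frac{4\pi e\,\rho}{\sqrt{2\pi}}\Big)^{n^2}
      \Big(\sum_{k\ge1}k^ne^{-n(k-1)^2/2}\Big)^n
    \le\big(6e\sqrt{2\pi}\,\rho\big)^{n^2}\le(41\rho)^{n^2}.
  \]

  Regarding part~\ref{row:lower}, suppose that every entry of
  $G+\sqrt n\,I_n$ has absolute value at most $\rho/2$. Then
  $\mu_\infty(\sigma G)\le-\sigma\sqrt n+\sigma n\rho/2\le\frac12$. By (F6),
  this event has probability at least
  \[
    e^{-n^2/2}\,\PP(|G_{11}|\le\rho/2)^{n^2}
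    \ge\big(c\min\{1,\rho\}\big)^{n^2}. \qedhere
  \]
\end{proof}

\end{document}
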